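# The depth–sample tradeoff for expectation value estimation with parametrized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limiting the depth of the measurement circuit can greatly increase the number of copies needed to estimate an expectation value. Wu et al. proved a lower bound on this number and noted that it is loose for low-rank observables such as fidelities. We first replace it with a bound that is tight up to a constant factor for every observable, circuit family and accuracy. We then determine the worst-case cost for depth-$L$ brickwork circuits on $n$ qubits. Some rank-$r$ projector requires $r\,e^{\Omega(n2^{-L})}/(\mathrm{poly}(n)\,\epsilon^2)$ copies, even with adaptively chosen circuits. Conversely, an explicit Clifford ensemble estimates every observable with $\mathrm{Tr}(H^2)\le r$ from $O(r\epsilon^{-2})\exp(O(n)\,2^{-L+O(L^{2/3})})$ copies. Worst-case fidelity estimation at depth $\alpha\log_2n$ therefore takes $\exp(n^{1-\alpha+o(1)})$ copies for $\alpha<1$, and a number independent of $n$ for $\alpha>1$. The threshold depth was previously known only up to a constant factor.

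## I. Introduction

Energies, correlation functions and fidelities with pure states all have the form $\mathrm{Tr}(\rho H)$. A device estimates them by applying a circuit to each copy of $\rho$ and reading out the qubits. Depth and copies are both scarce, so one wants to know how they trade against each other.

Classical shadows with global Clifford circuits use $O(\mathrm{Tr}(H^2)/\epsilon^2)$ copies [2]. Schuster, Haferkamp and Huang showed that logarithmic depth on a line suffices for fidelity estimation, at the price of a small bias [3]. Cho, Oh and Kim obtained an unbiased estimator with a Frobenius-norm variance bound at depth $O(\log n)$ [4].

Wu et al. [1] instead tailor a depth-$L$ parametrized circuit to the observable. They prove that any adaptive single-copy strategy needs

$$T=\Omega\!\left(\frac{\mathrm{Tr}(H_0^2)^2}{\epsilon^2\,\delta(H_0)\,4^n}\right)\tag{1}$$

copies. Here $H_0$ is the traceless part of $H$, and $\delta(H_0)$ is the supremum of $\langle\phi|H_0|\phi\rangle^2$ over the available basis vectors $\phi$. They leave a tighter bound for low-rank observables as an open problem. Indeed, every pure state is orthogonal to some product state. For a fidelity we thus have $\delta(H_0)\ge4^{-n}$, and Eq. (1) never exceeds order $\epsilon^{-2}$.

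Optimal bounds for individual observables are known in related settings. Chen, Gong and Zhou treat unrestricted single-copy measurements at high precision [5]. Seshadri et al. treat a measurement protocol fixed in advance [6], using a method of Juditsky and Nemirovski [7].

The closest work on depth is by Du et al. [8]. They construct orthogonal pure states that take $\exp(n^{\Omega(1)})$ copies to distinguish when the depth on a line is a small multiple of $\log n$. This locates the transition up to a constant factor in depth. Such a factor changes the power of $n$ in the exponent, so a basic question remains: *how many copies does a given depth require?*

In this work we answer the question for the brickwork circuits of Ref. [1]. Throughout, $c,C>0$ are absolute constants whose values may change between occurrences.

**Theorem.** *Let $n\ge96$, $0\le L\le n$ and $1\le r\le2^{n/2}$ be integers, and let $0<\epsilon\le1/6$ and $0<\delta\le1/3$. Let $T^*$ be the number of copies needed to estimate $\mathrm{Tr}(\rho H)$ to error $\epsilon$ with failure probability $\delta$, using adaptively chosen depth-$L$ brickwork circuits, maximized over all known observables with $\mathrm{Tr}(H^2)\le r$. Then*

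$$\frac{c}{n^{6}}\exp\!\big(c\,n\,2^{-L}\big)\;\le\;\frac{T^*}{r\,\epsilon^{-2}\ln(1/\delta)}\;\le\;C\exp\!\big(C\,n\,2^{-L+CL^{2/3}}\big).\tag{2}$$

*The lower bound holds for a projector of rank $r$.*

Taking $r=1$ gives three consequences for worst-case fidelity estimation at fixed $\epsilon$ and $\delta$.

1. At depth $\lfloor\alpha\log_2n\rfloor$ with $0<\alpha<1$, the sample complexity is $\exp(n^{1-\alpha+o(1)})$.
2. Polynomial sample complexity requires depth at least $\log_2n-\log_2\log_2n-O(1)$.
3. Depth $\log_2n+O(\log^{2/3}n)$ gives sample complexity independent of $n$.

Section II replaces Eq. (1) with a tight bound. Sections III and IV prove the two sides of Eq. (2).

## II. Expectation value estimation framework

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms.

Fix a nonempty set $\mathcal U$ of $n$-qubit unitaries. A strategy applies some $U\in\mathcal U$ to each copy of $\rho$ and obtains $x\in\{0,1\}^n$ with probability $p^U_\rho(x)=\langle x|U\rho U^\dagger|x\rangle$. The choice of $U$ may depend on $H$, on random coins and on the outcomes from earlier copies. As in Ref. [1], there are no ancillas and no feedforward within a copy. Let $T_{\mathcal U}(H,\epsilon,\delta)$ be the least number of copies with which some strategy achieves error at most $\epsilon$ with probability at least $1-\delta$, for every $\rho$.

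The brickwork family $\mathcal U_L$ consists of a layer of single-qubit gates followed by $L$ layers of arbitrary two-qubit gates. These layers alternate between the odd and even bonds of a line. Additional single-qubit gates can be absorbed into existing gates.

Define

$$\mathcal A(\rho,\sigma)=\inf_{U\in\mathcal U}\sum_x\sqrt{p^U_\rho(x)p^U_\sigma(x)},\qquad
D=-\ln\sup\{\mathcal A(\rho,\sigma):\mathrm{Tr}[H(\rho-\sigma)]>2\epsilon\}.$$

**Proposition 1.** *Suppose $0<2\epsilon<\lambda_{\max}(H)-\lambda_{\min}(H)$ and $0<\delta<1/2$. Then*

$$\frac{1}{2D}\ln\frac1{4\delta(1-\delta)}\;\le\;T_{\mathcal U}(H,\epsilon,\delta)\;\le\;\frac1D\ln\frac2\delta+1,\tag{3}$$

*where both bounds are infinite if $D=0$. The upper bound is achieved by a nonadaptive sample mean.*

For $\delta\le1/3$, the two bounds agree up to an absolute factor and rounding. The proof adapts the argument of Refs. [6, 7] by including the choice of circuits in the minimax problem.

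*Proof.* Let $\beta=e^{-D}$ and $g(\rho,\sigma)=\mathrm{Tr}[H(\rho-\sigma)]-2\epsilon$.

For the lower bound, fix a pair with $g>0$. Consider the affinity $\sum\sqrt{PQ}$ of the two transcript distributions, including the coins. Each measurement multiplies it by at least $\mathcal A(\rho,\sigma)$, whatever the history. A successful estimator distinguishes the pair with both error probabilities at most $\delta$. By Cauchy–Schwarz, this forces the affinity to be at most $2\sqrt{\delta(1-\delta)}$. Hence $\beta^T\le2\sqrt{\delta(1-\delta)}$.

For the upper bound, assume $\beta<1$. Put $T=\lfloor\ln(2/\delta)/D\rfloor+1$ and choose $\beta'\in(\beta,1)$ with $2\beta'^T\le\delta$. Let $\mathcal K$ be the convex hull of the pairs $(U^\dagger e^{\Lambda}U,\,U^\dagger e^{-\Lambda}U)$ with $U\in\mathcal U$ and $\Lambda$ real diagonal. Since $\inf_t\frac12(qe^t+pe^{-t})=\sqrt{pq}$,

$$\mathcal A(\rho,\sigma)=\inf_{(X,Y)\in\mathcal K}\tfrac12\big[\mathrm{Tr}(\sigma X)+\mathrm{Tr}(\rho Y)\big].$$

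In particular, $\mathcal A$ is concave. The points of $\mathbb R^2$ lying coordinatewise below some value of $(\mathcal A-\beta,\,g)$ therefore form a convex set. This set misses the open positive quadrant. Separation gives $\lambda_1,\lambda_2\ge0$, not both zero, with $\lambda_1(\mathcal A-\beta)+\lambda_2g\le0$ on all pairs. We have $\lambda_1>0$ because $g$ is positive somewhere, and $\lambda_2>0$ because $\mathcal A(\rho,\rho)=1$. Thus $\mathcal A+\lambda g\le\beta$ for some $\lambda>0$.

The minimax theorem [9] applies to a continuous biaffine function on two convex sets, one of them compact. It yields a finite mixture

$$(X,Y)=\sum_kp_k\,(U_k^\dagger e^{\Lambda_k}U_k,\;U_k^\dagger e^{-\Lambda_k}U_k)$$

with $\frac12[\mathrm{Tr}(\sigma X)+\mathrm{Tr}(\rho Y)]+\lambda g(\rho,\sigma)\le\beta'$ for all $\rho,\sigma$. Set $s=2\lambda/\beta'$. The inequality $\ln y\le\ln\beta'+y/\beta'-1$ gives

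$$\max_\sigma\big[\ln\mathrm{Tr}(\sigma X)-s(\mathrm{Tr}(\sigma H)+\epsilon)\big]+\max_\rho\big[\ln\mathrm{Tr}(\rho Y)+s(\mathrm{Tr}(\rho H)-\epsilon)\big]\le2\ln\beta'.$$

Adding a common constant to all the $\Lambda_k$ shifts the two maxima in opposite directions. We may therefore assume that each is at most $\ln\beta'$.

Now draw $k$ with probability $p_k$, measure with $U_k$, and record $v=\Lambda_k(x)/s$. For every $\rho$ and both signs,

$$\mathbb E\exp\big(\pm s(v-\mathrm{Tr}(\rho H))-s\epsilon\big)\le\beta'.$$

By Markov's inequality, the mean of $T$ independent records has error greater than $\epsilon$ with probability at most $2\beta'^T\le\delta$. ∎

Equation (1) follows from one choice of states. Its proof in Ref. [1] applies when $\epsilon\le\mathrm{Tr}(H_0^2)/(3\cdot2^n\|H_0\|)$. In this range, take $(I\pm aH_0)/2^n$ with $a=2^{n+1}\epsilon/\mathrm{Tr}(H_0^2)$. The two expectation values differ by $4\epsilon$, and $\mathcal A\ge\sqrt{1-a^2\delta(H_0)}$ with $a^2\delta(H_0)\le4/9$. Hence $D\le a^2\delta(H_0)$, which gives Eq. (1) with an additional factor $\ln(1/\delta)$.

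## III. Sliding-window decomposition of the observable

We measure the qubits from left to right. After each step we replace $H$ by a random observable on the remaining qubits. The replacement preserves the expectation value and barely increases the mean squared Frobenius norm.

Each step treats diagonal and off-diagonal entries separately, as in equatorial stabilizer shadows [10]. Most gates are a controlled Pauli followed by a SWAP. Such dual-unitary gates were used for shadows in Ref. [11]. We need four known facts.

- **(F1)** A Haar-random unit vector $a\in\mathbb C^q$ satisfies
$$\mathbb E\,|a\rangle\langle a|^{\otimes t}=\frac{\sum_{\omega\in S_t}\mathbb F_\omega}{q(q+1)\cdots(q+t-1)},$$
where $\mathbb F_\omega$ permutes the tensor factors. For $t\le3$, the same holds for a uniformly random multiqubit Clifford unitary applied to a basis vector [12].
- **(F2)** Measure $j$ qubits in independent random Pauli bases, with outcomes $|e_i\rangle$. Then $S=\bigotimes_i(3|e_i\rangle\langle e_i|-I)$ is an unbiased estimator of their state, and $\|S\|_F^2=5^j$ [2].
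- **(F3)** The global Clifford shadow estimator of $\mathrm{Tr}(\rho H)$ is unbiased and has variance at most $3\|H\|_F^2$ [2]. Its second moment is thus at most $4\|H\|_F^2$.
- **(F4)** Every $j$-qubit Clifford unitary has a nearest-neighbor circuit of two-qubit depth at most $9j$ [13].

**Algorithm 1 (one step).** The input is a state $\rho$ of the unmeasured qubits, an observable $H$ on them, and a probability $p$. Divide the leftmost $\ell+2\tau$ qubits, in order, into a register $\mathsf O$ of $\tau$ qubits, a memory $\mathsf M$ of $\ell$ qubits, and a bus $\mathsf B$ of $\tau$ qubits. The memory is partitioned into $m$ intervals, called blocks.

1. Apply an independent uniformly random Clifford unitary to each block. Denote the rotated state and observable by $\tilde\rho$ and $\tilde H$. Writing $X_{zz'}=\langle z|_{\mathsf M}X|z'\rangle_{\mathsf M}$, put
$$\bar H=\sum_z|z\rangle\langle z|_{\mathsf M}\otimes\tilde H_{zz},\qquad G=\tilde H-\bar H.$$
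2. With probability $p$, measure $\mathsf M$ in the computational basis, obtaining $z$. Measure $\mathsf{OB}$ as in (F2), obtaining $S$. Set
$$H'=p^{-1}\,\mathrm{Tr}_{\mathsf{OB}}\big[(S\otimes I)\tilde H_{zz}\big].$$
3. Otherwise, for each memory qubit $j$ from right to left, draw an independent uniform $R_j\in\{I,X,Y,Z\}^{\otimes\tau}$ and apply it to $\mathsf B$, controlled on $j$. Call the resulting unitary $\Gamma$. Measure $\mathsf{OB}$ in the Bell basis, obtaining $y$. With $K_y=\langle y|_{\mathsf{OB}}\Gamma$, set
$$H'=\frac{4^\tau}{1-p}\,K_yGK_y^\dagger.$$

The output is $H'$ and the conditional state $\rho'$ of the remaining qubits.

**Lemma 1.** *If $25^\tau6^m2^{-\ell}\le p\le1/2$, then for every $\rho$ and $H$,*

$$\mathbb E\,\mathrm{Tr}(\rho'H')=\mathrm{Tr}(\rho H),\qquad\mathbb E\|H'\|_F^2\le e^{3p}\|H\|_F^2 .$$

*Proof.* For $\alpha\in\{I,X,Y,Z\}^{\otimes\tau}$, let $Q_\alpha=\alpha^{T}_{\mathsf O}\otimes\alpha_{\mathsf B}$. These operators form an abelian group whose characters $y$ label the Bell basis. Conjugation by $\Gamma$ gives

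$$P_\alpha:=\Gamma^\dagger Q_\alpha\Gamma=Q_\alpha\otimes Z_{\mathsf M}^{u(\alpha)},\qquad
\Pi_y:=K_y^\dagger K_y=4^{-\tau}\sum_\alpha y(\alpha)P_\alpha,$$

where $u(\alpha)_j=1$ exactly when $R_j$ anticommutes with $\alpha$. For $\alpha\ne I$, the strings $u(\alpha)$ are uniform and pairwise independent. This holds because two distinct nonzero binary vectors are linearly independent.

*The mean.* By (F2) and linearity, step 2 contributes $\mathrm{Tr}(\tilde\rho\bar H)$. Step 3 contributes the average of

$$4^\tau\sum_y\mathrm{Tr}(\tilde\rho\,\Pi_yG\Pi_y)=\sum_\alpha\mathrm{Tr}(\tilde\rho\,P_\alpha GP_\alpha).$$

Conjugation by a uniform $Z^u$ averages $G$ to zero, since every $G_{zz}$ vanishes. Only the term $\alpha=I$ survives, and it equals $\mathrm{Tr}(\tilde\rho G)$. The two contributions sum to $\mathrm{Tr}(\rho H)$.

*The second moment from step 2.* Let $\pi_z=\mathrm{Tr}\,\tilde\rho_{zz}$, and let $q_i$ be the dimension of block $i$. For a set $A$ of blocks, write $\mathrm{Tr}_A$ for the partial trace over them. By (F1) with $t=2$,

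$$\mathbb E\|\bar H\|_F^2=\prod_i\frac1{q_i+1}\sum_A\|\mathrm{Tr}_AH\|_F^2 .$$

By (F1) with $t=3$, the quantity $\mathbb E\sum_z\pi_z\|\tilde H_{zz}\|_F^2$ equals $\prod_i[(q_i+1)(q_i+2)]^{-1}$ times a sum of $6^m$ contractions of the three tensors $\rho_{\mathsf M},H,H$.

In each contraction, first take the partial traces given by the fixed points of the permutations. Every remaining index then joins two different tensors. After reshaping, the contraction is the trace of a product of three matrices, so it is bounded by the product of their Frobenius norms. A marginal of $\rho$ has Frobenius norm at most one. Each contraction therefore has modulus at most $\max_A\|\mathrm{Tr}_AH\|_F^2$, and

$$\mathbb E\sum_z\pi_z\|\tilde H_{zz}\|_F^2\le6^m2^{-\ell}\,\mathbb E\|\bar H\|_F^2.$$

In step 2, Cauchy–Schwarz gives $\|H'\|_F^2\le p^{-2}25^\tau\|\tilde H_{zz}\|_F^2$. This step occurs with probability $p$, so it contributes at most $\mathbb E\|\bar H\|_F^2$.

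*The second moment from step 3.* This step contributes $(1-p)^{-1}$ times the average of

$$16^\tau\sum_y\mathrm{Tr}(\tilde\rho\,\Pi_y)\,\mathrm{Tr}(\Pi_yG\Pi_yG)=\sum_{\alpha,\alpha'}\mathrm{Tr}(\tilde\rho P_\alpha P_{\alpha'})\,\mathrm{Tr}(P_\alpha GP_{\alpha'}G).$$

The term $(\alpha,\alpha')$ equals

$$\sum_{z,z_1,z_2}(-1)^{u(\alpha)\cdot(z+z_1)+u(\alpha')\cdot(z+z_2)}\,\mathrm{Tr}(\tilde\rho_{zz}Q_\alpha Q_{\alpha'})\,\mathrm{Tr}(Q_\alpha G_{z_1z_2}Q_{\alpha'}G_{z_2z_1}).$$

If both labels are $I$, this is $\|G\|_F^2$. If neither is $I$, averaging over the $R_j$ forces $z_1=z_2$, whether or not $\alpha=\alpha'$. The term then vanishes.

If exactly one label is $I$, averaging forces $z_1=z$ or $z_2=z$. The modulus of the averaged term is then at most

$$\sum_{z,z'}\pi_z\|G_{zz'}\|_F^2\le\sum_z\pi_z\,\mathrm{Tr}\big[(\tilde H^2)_{zz}\big].$$

Let $\mathbb F_i$ swap two copies of block $i$. By (F1), the Clifford average of the last expression is

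$$\mathrm{Tr}\Big[\big(\rho_{\mathsf M}\otimes(H^2)_{\mathsf M}\big)\bigotimes_i\frac{I+\mathbb F_i}{q_i+1}\Big]\le2^{m-\ell}\|H\|_F^2,$$

where the subscript $\mathsf M$ denotes the marginal. There are fewer than $2\cdot4^\tau$ such terms, and $2\cdot4^\tau2^{m-\ell}\le p$.

Finally, $\|\bar H\|_F^2+\|G\|_F^2=\|H\|_F^2$, so

$$\mathbb E\|H'\|_F^2\le\mathbb E\|\bar H\|_F^2+\frac{\mathbb E\|G\|_F^2+p\|H\|_F^2}{1-p}\le\frac{1+p}{1-p}\|H\|_F^2\le e^{3p}\|H\|_F^2.\qquad∎$$

Although we analyze the steps one after another, their gates can run largely in parallel. A memory of $L-O(L^{2/3})$ qubits fits in depth $L$.

**Proposition 2.** *Let $L\ge0$, $b=\lceil L^{1/3}\rceil$ and $\tau=b^2$. There are a distribution over Clifford circuits in $\mathcal U_L$, independent of $H$, and a single-copy estimator $v$ such that, for every $\rho$ and $H$,*

$$\mathbb Ev=\mathrm{Tr}(\rho H),\qquad\mathbb Ev^2\le4e^6\exp\big(24\,n\,2^{-L+119\tau}\big)\,\|H\|_F^2 .$$

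*Proof.* If $L\le119\tau$, use (F2) on all qubits. Then $v=\mathrm{Tr}(SH)$ satisfies $v^2\le5^n\|H\|_F^2$, which suffices.

Otherwise $b^3\ge L>119b^2$, so $b>119$. Put

$$k=L-111\tau>8\tau,\qquad p(\ell)=2^{5\tau+3-(1-3/b)\ell}.$$

While the number $n'$ of unmeasured qubits is at least $10\tau$, run Algorithm 1 with $\ell=\min\{k,n'-2\tau\}$ and $p=p(\ell)$. Use $m=\lceil\ell/b\rceil$ blocks of at most $b$ qubits each. Lemma 1 applies because $25\le2^5$, $6\le2^3$ and $\ell\ge8\tau$.

When fewer than $10\tau$ qubits remain, apply (F3) to the current observable. If no qubit remains, that observable is a number, and we output it.

No gate depends on an outcome, and measured qubits are never used again. All measurements can therefore be postponed to the end. Appendix A shows that the resulting circuit lies in $\mathcal U_L$.

By Lemma 1 and induction on the number of qubits, $v$ is unbiased and

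$$\mathbb Ev^2\le4\exp\Big(3\sum_{j=10\tau}^{n}p(\min\{k,j-2\tau\})\Big)\|H\|_F^2.$$

The terms with $j-2\tau<k$ form a geometric series with first term at most $1/2$ and ratio at most $2^{-3/4}$. They sum to less than $2$. Every other term equals $p(k)$, and $p(k)\le2^{119\tau+3-L}$ because $k\le b^3$. ∎

## IV. Lower bound for sample complexity

The lower bound uses two properties of a circuit family: its basis vectors have limited entanglement, and it has few parameters.

**Proposition 3.** *Let $n\ge96$ and $\chi\ge2$. Suppose that every vector $U^\dagger|x\rangle$ with $U\in\mathcal U$ has Schmidt rank at most $\chi$ across every cut of the line. Let $\mathcal N\subseteq\mathcal U$ be a finite $4^{-n}$-net in spectral norm, and put $\kappa=\ln(2^{n+2}|\mathcal N|)$. For every integer $1\le r\le2^{n/2}$ there is a rank-$r$ projector $H$ such that*

$$T_{\mathcal U}(H,\epsilon,\delta)\ge\frac{c\,r\,e^{cn/\chi}}{\kappa^2\epsilon^2}\ln\frac1\delta\qquad\text{for all }0<\epsilon\le\tfrac16,\ 0<\delta\le\tfrac13.$$

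The proof, in Appendix C, hides a relative phase using random product states. That idea is due to Du et al. [8], who obtain the decay from dephasing in disjoint light cones. We obtain it from the Schmidt rank, through the following lemma, proved in Appendix B.

**Lemma 2.** *Let $q=2^{24}$ and $\chi\ge2$. Suppose $\phi\in(\mathbb C^q)^{\otimes N}\otimes\mathcal H'$ has Schmidt rank at most $\chi$ across the cut after each of the first $N$ factors. If $a=a_1\otimes\cdots\otimes a_N$ is a product of independent Haar-random unit vectors, then*

$$q^{N/2}\,\mathbb E\big\|(\langle a|\otimes I)\phi\big\|\le2e^{-N/(304\chi)}\|\phi\|.$$

The root mean square of $q^{N/2}\|(\langle a|\otimes I)\phi\|$ is exactly $\|\phi\|$. The lemma says that the mean falls below this value by a factor $1-\Omega(1/\chi)$ per site. A similar scale governs the purification of a randomly monitored memory of dimension $\chi$ [14].

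*Proof of the Theorem.* A circuit in $\mathcal U_L$ has at most $\lceil L/2\rceil$ gates across each cut. Each multiplies the Schmidt rank by at most four, so we may take $\chi=2^{L+1}$.

The circuit has at most $n(L+1)$ gates. By the volume bound, $U(d)$ has a $\gamma$-net of size at most $(3/\gamma)^{2d^2}$. Approximating each gate within $4^{-n}/(n(L+1))$ gives $\kappa=O(n^3)$. Proposition 3 now yields the lower bound in Eq. (2).

The upper bound follows from Proposition 2 and the median-of-means estimator, since $\tau\le4L^{2/3}$. ∎

For another natural family, the exponent $n/\chi$ in Proposition 3 is tight up to a constant. Let $\mathcal S_w$ consist of the staircase circuits $W_{n-w+1}\cdots W_1$, where $W_j$ is any unitary on qubits $j,\dots,j+w-1$.

**Corollary.** *Let $n,r,\epsilon,\delta$ be as in the Theorem, and let $2\le2^w\le n/(C\ln n)$. The worst-case sample complexity for $\mathcal S_w$ over observables with $\mathrm{Tr}(H^2)\le r$ is*

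$$r\,e^{\Theta(n2^{-w})}\,\epsilon^{-2}\ln(1/\delta).$$

*Proof.* In the preparation of $U^\dagger|x\rangle$, the gates that touch the right side of a given cut come first. They involve at most $w-1$ qubits on its left. Proposition 3 thus applies with $\chi=2^w$ and $\kappa=O(n^24^w)=O(n^4)$. The assumption on $w$ absorbs the factor $\kappa^{-2}$.

For the upper bound with $w\ge11$, repeat Algorithm 1 with $\tau=m=1$, $\ell=w-2$ and $p=600\cdot2^{-w}$. Finish with (F3) once fewer than $w$ qubits remain. This circuit lies in $\mathcal S_w$, and Lemma 1 gives $\mathbb Ev^2\le4e^{3np}\|H\|_F^2$. For $w\le10$, use (F2). ∎

## V. Conclusion and discussion

For any fixed observable and circuit family, Proposition 1 determines the sample complexity up to a constant factor. It also shows that adapting circuits between copies saves at most a constant factor. For brickwork circuits, the logarithm of the worst-case overhead is governed by $n2^{-L}$, and the threshold for fidelity estimation is $(1+o(1))\log_2n$. Since the matching protocol does not depend on the observable, knowing the target in advance does not lower this threshold to leading order.

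The brickwork exponents in Eq. (2) still differ by a factor $2^{O(L^{2/3})}$. We do not know whether this factor can be made constant, as it is for staircase circuits. Our constants are large, so the results are asymptotic. We also count only copies and circuit depth, and make no claim that the classical processing is efficient. Sharp thresholds in higher dimensions are a natural next question.

## Appendix A: Depth of the circuit in Proposition 2

We implement step 3 of Algorithm 1 by moving the bus qubits leftward through the memory, starting with the leftmost one. Each crossing is a single two-qubit gate, consisting of the required controlled Pauli and a SWAP. Afterwards $\mathsf{OB}$ occupies the first $2\tau$ sites of the window. The unmeasured qubits therefore always form a final interval of the line.

We give each two-qubit gate a real time of at least one. Whenever two gates share a site, the time of the later gate will exceed that of the earlier gate by at least one. Put

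$$\lambda=1+12/b\le2,\qquad t_s(x)=\lambda(s+k+2\tau-x).$$

We maintain the following invariant. When a step begins with $s$ qubits already measured, every earlier gate acting on a site $x>s$ has time at most $t_s(x)$.

For a block whose leftmost site is $x_0$, use (F4) and assign its layers the times $t_s(x_0)+1,\dots,t_s(x_0)+9b$. Every gate so far on a site $x$ of the window then has time at most $t_s(x)+11b$.

In step 3, assign to the gate that moves the $i$-th bus qubit from site $x+1$ to site $x$ the time

$$t_s(x)+11b+(\lambda+1)i,\qquad1\le i\le\tau.$$

This exceeds by at least one the times of the block gates and of earlier steps on these sites. It exceeds the time of the previous gate of the same bus qubit by $\lambda$. It exceeds the time of any overlapping gate of an earlier bus qubit by at least $(\lambda+1)-\lambda=1$.

After step 3, every gate on an unmeasured site $x$ has time at most

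$$t_s(x)+12b+(\lambda+1)\tau=t_s(x)+2\lambda\tau=t_{s+2\tau}(x),$$

because $(\lambda-1)\tau=12b$. The invariant is preserved. If step 2 is taken instead, the whole window is measured, and the invariant persists because $t_s(x)$ increases with $s$.

All the assigned times are at most $\lambda(k+4\tau)$. The Bell-basis rotations and the final Clifford unitary act on disjoint intervals that are not used afterwards. By (F4), they fit in a further $90\tau$ time units. Since $k\le b^3$, the largest time is at most

$$\lambda(k+4\tau)+90\tau\le k+110\tau.$$

It remains to arrange the gates in brick layers. Process them in order. Put each in the earliest layer that contains its bond, follows all earlier gates on neighboring bonds, and does not precede any earlier gate on its own bond. Multiply together gates with the same bond and layer.

Neighboring bonds belong to layers of opposite parity. By induction, a gate with time $t$ lands in a layer numbered at most $t+1$. The depth is at most $k+110\tau+1\le L$. ∎

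## Appendix B: Proof of Lemma 2

Let $\theta=2/\sqrt q=2^{-11}$. Choose the integer $h\ge1$ with $\theta^h\le1/\chi<\theta^{h-1}$, and set $m=2h$.

We first treat one window of $m$ factors. Normalize $\phi$, let $\sigma$ be its marginal on the window, and define

$$W=q^m\langle a_1\cdots a_m|\sigma|a_1\cdots a_m\rangle,\qquad Y=W-1,\qquad v=\mathbb EY^2.$$

Note that $\mathbb EW=1$. We will show that

$$\mathbb E\sqrt W\le1-\frac m{304\chi}.\tag{B1}$$

**A lower bound on the variance.** Write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$. By (F1),

$$\mathbb EW^2=\Big(\frac q{q+1}\Big)^m\sum_{A\subseteq[m]}\mathrm{Tr}(\sigma_A^2).$$

Adding or removing one factor changes the purity of a marginal by a factor of at most $q$. One direction is the inequality $\|\mathrm{Tr}_iX\|_F^2\le q\|X\|_F^2$. The other follows by applying it to the complementary marginals of a purification. Hence

$$\mathbb EW^2\ge\sum_A\max_{0\le j\le m}\nu_j(A)\,\mathrm{Tr}(\sigma_{[j]}^2),\qquad\nu_j(A):=\Big(\frac q{q+1}\Big)^mq^{-|A\triangle[j]|}.$$

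Here $\nu_j$ is the distribution of the set obtained from $[j]$ by flipping each membership independently with probability $1/(q+1)$.

Let $E_j$ be the event that $[j]$ is the unique nearest prefix to $A$. These events are disjoint. Under $\nu_j$, another prefix $[i]$ can be as near as $[j]$ only if at least half of the $d=|i-j|$ intervening memberships flip. This has probability at most $2^dq^{-d/2}=\theta^d$. For $h<j\le m$, it follows that

$$\nu_j(E_j)\ge1-\frac{2\theta}{1-\theta}\ge\frac34,\qquad\nu_0(E_j)\le\theta^j\le\frac1{4\chi}.$$

The rank assumption gives $\mathrm{Tr}(\sigma_{[j]}^2)\ge1/\chi$, while $\mathrm{Tr}(\sigma_\emptyset^2)=1$. In the maximum, use the index $j$ on $E_j$ for $h<j\le m$, and the index $0$ elsewhere. We obtain

$$v=\mathbb EW^2-1\ge\sum_{j=h+1}^m\Big(\frac{\nu_j(E_j)}\chi-\nu_0(E_j)\Big)\ge\frac h{2\chi}.\tag{B2}$$

**An upper bound on the fourth moment.** For any Hermitian $X$, the function $f=\langle a_1\cdots a_m|X|a_1\cdots a_m\rangle$ satisfies

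$$\mathbb Ef^4\le24^m(\mathbb Ef^2)^2.\tag{B3}$$

An inequality of this form is due to Lancien and Winter [15]. We include a short proof.

For one factor, put $s^2=(\mathrm{Tr}X)^2+\mathrm{Tr}(X^2)$. Then $|\mathrm{Tr}(X^t)|\le s^t$ for every $t\ge1$. By (F1), $\mathbb Ef^2=s^2/[q(q+1)]$ and $\mathbb Ef^4\le24s^4/[q(q+1)]^2$.

For the induction step, write $f=f(y,z)$, where $y$ is the first factor, and let $y'$ be an independent copy of $y$. Then

$$\mathbb Ef^4\le24\,\mathbb E_z(\mathbb E_yf^2)^2=24\,\mathbb E_{y,y'}\mathbb E_z\big[f(y,z)^2f(y',z)^2\big]\le24^m(\mathbb Ef^2)^2.$$

The last inequality uses Cauchy–Schwarz in $z$ and the induction hypothesis.

**The loss in one window.** Apply Eq. (B3) to $X=q^m\sigma-I$. It gives $\mathbb E|Y|^3\le\sqrt{v\,\mathbb EY^4}\le24^hv^{3/2}$. Using $(1+\sqrt W)^2\le2(2+Y)$ and then Cauchy–Schwarz, we find

$$1-\mathbb E\sqrt W=\frac12\,\mathbb E(\sqrt W-1)^2\ge\frac14\,\mathbb E\frac{Y^2}{2+Y}\ge\frac{v^2}{4\,\mathbb E[Y^2(2+Y)]}\ge\frac v{4(2+24^h\sqrt v)}.$$

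The last expression increases with $v$, so by Eq. (B2) we may substitute $v=h/(2\chi)$. Our choice of $h$ gives

$$24^{2h}\frac h{2\chi}\le288\,h\Big(\frac{576}{2048}\Big)^{h-1}\le288<17^2.$$

Thus $1-\mathbb E\sqrt W\ge h/(152\chi)$, which is Eq. (B1).

**Iteration.** Contracting a window with a product vector cannot increase the Schmidt rank across later cuts. We can therefore apply Eq. (B1) conditionally to $\lfloor N/m\rfloor$ successive windows. The leftover factors contribute at most one, by Jensen's inequality. Since $m\le2\chi$, the total factor is at most

$$\exp\Big(-\frac{N-m}{304\chi}\Big)\le2e^{-N/(304\chi)}.\qquad∎$$

## Appendix C: Proof of Proposition 3

Put $N=\lfloor n/96\rfloor$, $\eta=e^{-N/(304\chi)}$ and $M=\lceil1/\eta\rceil$. Regard the first $24N$ qubits as $(\mathbb C^q)^{\otimes N}$. At least $3n/4$ qubits remain, and $M+1\le2^{n/4}$. We can therefore choose orthonormal vectors $|j,l\rangle$ of the remaining qubits, for $0\le j\le M$ and $1\le l\le r$.

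**Two subspaces that every circuit separates.** Let $a^{(0)}$ be a fixed unit vector in $(\mathbb C^q)^{\otimes N}$. Let $a^{(1)},\dots,a^{(M)}$ be independent random product vectors as in Lemma 2. Define isometries on $\mathbb C^r$ by

$$V_j|l\rangle=|a^{(j)}\rangle\otimes|j,l\rangle,\qquad V=\frac1{\sqrt M}\sum_{j=1}^MV_j.$$

The ranges of $V$ and $V_0$ are orthogonal. For $U\in\mathcal U$, write $\phi_x=U^\dagger|x\rangle$, $u_x=V^\dagger\phi_x$ and $w_x=V_0^\dagger\phi_x$. For $j\ge1$, set

$$S_j(U)=\frac1r\sum_x\|V_j^\dagger\phi_x\|\,\|w_x\|.$$

For fixed $U$ these variables are independent. They lie in $[0,1]$ by Cauchy–Schwarz.

Let $P_j=\sum_l|j,l\rangle\langle j,l|$. Each vector $(I\otimes P_j)\phi_x$ satisfies the hypothesis of Lemma 2, and $\sum_x\|(I\otimes P_j)\phi_x\|^2=q^Nr$. Therefore

$$\mathbb ES_j(U)\le\frac{2\eta\,q^{-N/2}}r\sum_x\|(I\otimes P_j)\phi_x\|\,\|w_x\|\le2\eta .$$

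We have $e^s\le1+(e-1)s$ on $[0,1]$, and $M\eta\le2$. Hence $\mathbb E\exp(\sum_jS_j(U))\le e^7$. By Markov's inequality and a union bound, some choice of the product vectors has $\sum_jS_j(U)\le7+\kappa$ for all $U\in\mathcal N$. Fix this choice. The triangle inequality gives

$$\frac1r\sum_x\|u_x\|\,\|w_x\|\le(7+\kappa)\sqrt\eta\qquad(U\in\mathcal N).\tag{C1}$$

**The observable.** Let $R\in U(r)$ be Haar random, with $r\ge2$. For unit vectors $u,w$ and $0\le t\le1$, we have $\Pr[|\langle u|R|w\rangle|^2>t]=(1-t)^{r-1}$. The probability of exceeding $2\kappa/r$ is thus at most $e^{-\kappa}$. A union bound gives a unitary $R$ with

$$|\langle u_x|R|w_x\rangle|^2\le\frac{2\kappa}r\|u_x\|^2\|w_x\|^2\qquad(U\in\mathcal N,\ x\in\{0,1\}^n).\tag{C2}$$

For $r=1$, Eq. (C2) holds with $R=1$. Define

$$X=VRV_0^\dagger+V_0R^\dagger V^\dagger,\qquad\Pi=X^2=VV^\dagger+V_0V_0^\dagger,$$

$$H=\frac{\Pi+X}2,\qquad\rho_\pm=\frac{\Pi\pm3\epsilon X}{2r}.$$

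The nonzero eigenvalues of $X$ are $+1$ and $-1$, each with multiplicity $r$. Hence $H$ is a rank-$r$ projector, $\rho_\pm$ are states, and $\mathrm{Tr}[H(\rho_+-\rho_-)]=3\epsilon$.

**The outcome distributions.** We have $p^U_{\rho_\pm}(x)=\mu_x\pm3\epsilon d_x$, where

$$\mu_x=\frac{\|u_x\|^2+\|w_x\|^2}{2r},\qquad d_x=\frac{\mathrm{Re}\langle u_x|R|w_x\rangle}r,\qquad|d_x|\le\mu_x.$$

Let $J(U)=\sum_xd_x^2/\mu_x\le1$, with $0/0=0$. Since $\mu_x\ge\|u_x\|\|w_x\|/r$, Eqs. (C1) and (C2) give

$$J(U)\le2\kappa(7+\kappa)\sqrt\eta/r\qquad(U\in\mathcal N).$$

On the convex cone $|d|\le\mu$, the partial derivatives of $d^2/\mu$ in $d$ and $\mu$ are bounded in modulus by $2$ and $1$. Also $\|X\|_1=\|\Pi\|_1=2r$. Replacing $U$ by $U'$ therefore changes each of the vectors $(d_x)$ and $(\mu_x)$ by at most $2\|U-U'\|$ in $\ell_1$ norm. It follows that $|J(U)-J(U')|\le6\|U-U'\|$.

Using $4^{-n}\le\sqrt\eta/r$ and $\kappa>60$, we conclude that $J(U)\le3\kappa^2\sqrt\eta/r$ for every $U\in\mathcal U$.

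Finally, for every $U\in\mathcal U$,

$$\sum_x\sqrt{p^U_{\rho_+}(x)p^U_{\rho_-}(x)}=\sum_x\sqrt{\mu_x^2-9\epsilon^2d_x^2}\ge1-9\epsilon^2J(U).$$

Since $9\epsilon^2J(U)\le1/4$, we get

$$D\le18\epsilon^2\sup_UJ(U)\le\frac{54\,\epsilon^2\kappa^2}r\,e^{-N/(608\chi)}.$$

The claim follows from Proposition 1, because $N\ge n/192$ and $\ln\frac1{4\delta(1-\delta)}\ge c\ln\frac1\delta$ for $\delta\le1/3$. ∎
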